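\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\otil}{\widetilde{\mathcal O}}
\newcommand{\qh}{\widehat q}
\newcommand{\Ph}{\widehat P}
\newcommand{\Pt}{\widetilde P}
\newcommand{\lh}{\widehat\ell}
\newcommand{\td}{\mathrm{td}}
\newcommand{\Lrn}{\textnormal{\textsc{Learner-Error}}}
\newcommand{\Omd}{\textnormal{\textsc{OMD-Regret}}}
\newcommand{\Cmp}{\textnormal{\textsc{Comp-Error}}}

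\title{PA-OMD: $\otil(\sqrt{LXAT}+L\sqrt{NT})$ Regret for Adversarial MDPs\\ with $N$ Unknown Transition Rows and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic adversarial Markov decision processes with unknown transitions and bandit feedback, with horizon $L$, $X$ states over all layers, $A$ actions, and $T$ episodes. \citet{zhang} and \citet{li} recently obtained $\otil(L\sqrt{XAT})$ regret against an oblivious adversary. We give an efficient algorithm that sharpens this to $\otil(\sqrt{LXAT}+L\sqrt{NT})$, up to an additive lower-order term. Here $N\le XA$ counts the next-state distributions, with those known to be equal counted once. For time-homogeneous MDPs with $S$ states, the regret drops from $\otil(L^{3/2}\sqrt{SAT})$ to $\otil(L\sqrt{SAT})$, which is minimax optimal and equals the rate for known transitions. The bound holds with high probability against an adaptive adversary, and its additive term is polynomially smaller than in both earlier results. Delaying the losses by $d$ episodes adds only the optimal $\otil(L\sqrt{dT})$ to the leading term.
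\end{abstract}

\section{Introduction}

In an episodic adversarial Markov decision process (MDP), a learner repeatedly traverses a layered state space. The transition is fixed and unknown, an adversary picks new losses for every episode, and the learner sees only the losses on its own trajectory. Its regret is measured against the best fixed policy in hindsight.

Let $L$ be the horizon, $X$ the total number of states, $A$ the number of actions, and $T$ the number of episodes. With a known transition, the minimax regret is $\widetilde\Theta(\sqrt{LXAT})$ \citep{zimin}.\footnote{A tilde hides factors polylogarithmic in $X$, $A$, $T$, and the inverse failure probability. Outside formal statements, we often omit additive terms that are polylogarithmic in $T$.} With an unknown transition, the best bound was for a long time the $\otil(LX\sqrt{AT})$ of \citet{jin20}. Recently, \citet{zhang} proved that the algorithm B$^2$OMD has expected regret $\otil(L\sqrt{XAT}+X^5A)$, and \citet{li} reached the same leading term with high probability. Both results assume an oblivious adversary.

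This rate exceeds the known-transition rate by $\sqrt L$. The matching lower bound \citep{jin18,domingues} uses $\Omega(XA)$ unrelated next-state distributions, which we call \emph{rows}. Many models have far fewer. In a time-homogeneous MDP with $S$ states, the same $SA$ rows recur in every layer, while $X\approx LS$. The recent bounds then read $\otil(L^{3/2}\sqrt{SAT})$, although $\otil(L\sqrt{SAT})$ is attainable if the transition is known, and also if the losses are fixed \citep{azar}. We therefore ask:
\begin{center}
\emph{Can the price of an unknown transition be made to depend only on the number of unknown rows, even when the adversary adapts to the learner?}
\end{center}

\paragraph{Contributions.}
We show that it can. Suppose that the state-action pairs are partitioned into $N$ given classes, and that the pairs in a class have the same row. Singleton classes are always valid, so this covers every layered MDP. Our algorithm, Pooled and Audited Occupancy Mirror Descent (PA-OMD), has regret
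\[
\otil\big(\sqrt{LXAT}+L\sqrt{NT}+L\sqrt{dT}\big)
\]
with high probability against an adaptive adversary, when losses are revealed at most $d\ge0$ episodes late (Theorem~\ref{thm:main}). This has three consequences.
\begin{itemize}
\item For time-homogeneous MDPs without delay, the regret is $\otil(L\sqrt{SAT}+L^3S^2A)$. The leading term improves on \citet{zhang} and \citet{li} by $\sqrt L$ and is optimal. The dependence on $N$ is also tight between this case and the unstructured one (Proposition~\ref{prop:lower}).
\item For arbitrary layered MDPs without delay, the regret is $\otil(L\sqrt{XAT}+L^3X^2A)$. This extends the main theorem of \citet{zhang} to adaptive adversaries and high probability, and lowers its additive term $X^5A$.
\item For arbitrary layered MDPs with delay $d$, the leading term matches the $\Omega(L\sqrt{XAT}+L\sqrt{dT})$ lower bound of \citet{lancewicki}.
\end{itemize}
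Our leading term carries the square of a logarithm, as in \citet{li}, whereas the expected bound of \citet{zhang} carries only its square root.

PA-OMD keeps the corrected loss estimate and the injected bias of B$^2$OMD. The main changes are (i) a bias that pools the successors observed across a class, with a class regularizer that absorbs the resulting correlated noise; (ii) a regularizer on the plausible transition, which makes holding or delaying a policy as cheap as with a known transition; and (iii) corrections computed only from episodes \emph{after} the losses they correct, with a mirror descent step anchored at two past iterates.

\subsection{Related Work}

\paragraph{Adversarial MDPs with full-information feedback.}
For unknown transitions, \citet{rosenberg} obtain $\otil(LX\sqrt{AT})$ regret. \citet{tiapkin} reach the $\sqrt X$ dependence, and \citet{schlisselberg} obtain $\otil(L^{3/2}\sqrt{XAT})$. We know of no earlier $\otil(L\sqrt{SAT})$ bound for adversarial losses and unknown time-homogeneous transitions, even with full information.

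\paragraph{Adversarial MDPs with bandit feedback.}
After \citet{jin20} and \citet{lee}, the $\sqrt X$ dependence was obtained by \citet{kulkarni}, with regret $\otil(L^{5/2}\sqrt{XAT})$. \citet{levy} prove $\otil(L^{7/4}\sqrt{XAT})$ with no additive term, which can be smaller than our bound for small $T$. The works closest to ours are \citet{zhang} and \citet{li}. The additive term of the latter is $\otil(L^2X^3A^2\max\{XA,L^2\})$. These four recent papers state their results for oblivious adversaries.

\paragraph{Delayed feedback.}
For total delay $D$, \citet{kulkarni} obtain $\otil(L^{5/2}\sqrt{XAT}+L^3\sqrt D)$, and earlier bounds are linear in $X$ \citep{lancewicki,jin22}. Our bound has the optimal dependence on $L$ in both terms, but it is stated for the maximum delay rather than the total delay.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setting.}
The $X$ states form nonempty layers $\cX_0=\{x_0\},\cX_1,\dots,\cX_L=\{x_L\}$, and $S\triangleq\max_h|\cX_h|$. The states of each layer carry labels $1,2,\dots$. A \emph{pair} $j=(x,a)$ consists of a state $x\ne x_L$ and one of $A$ actions. An \emph{edge} $(j,o)$ consists of a pair and the label $o$ of a state $x^+(j,o)$ in the next layer. The unknown transition gives each pair a distribution $P(\cdot|j)$ over these labels, its \emph{row}.

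In episode $t$, the learner picks a Markov policy $\pi_t$. The adversary knows $P$, $\pi_t$, and the whole past, and picks a loss $\ell_t(j)\in[0,1]$ for every pair. A trajectory is then drawn from $(P,\pi_t)$. The learner sees the trajectory at once, and sees the losses of the visited pairs by the end of episode $t+d$. The integer $d\ge0$ is known, and $d=0$ is the usual setting.

\paragraph{Classes.}
The learner is given a partition of the pairs into $N$ \emph{classes}. Pairs in the same class have next layers of equal size and have equal rows. We write $G(j)$ for the class of $j$. Singleton classes give $N\le XA$ and impose no assumption. In a time-homogeneous MDP, the layers $\cX_1,\dots,\cX_{L-1}$ are copies of one set of $S$ states. We then use one class for the pairs of layer $L-1$, and group the other pairs by original state and action, so that $N\le SA+1$. Losses and policies may always depend on the layer.

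\paragraph{Occupancy measures, values, and regret.}
A \emph{kernel} $\Pt$ gives a nonnegative weight $\Pt(o|j)$ to each edge. For a function $V$ on states, $[\Pt V](j)\triangleq\sum_o\Pt(o|j)V(x^+(j,o))$. Under a kernel $\Pt$ and a policy $\pi$, the weight of a path is the product of its edge weights and action probabilities. We let $q^{\Pt,\pi}(x)$ be the total weight of the paths from $x_0$ to $x$, and set $q^{\Pt,\pi}(x,a)\triangleq q^{\Pt,\pi}(x)\pi(a|x)$ and $q^{\Pt,\pi}(j,o)\triangleq q^{\Pt,\pi}(j)\Pt(o|j)$. For a function $c$ on states, the value $V=V^{\Pt,\pi}(\cdot;c)$ is defined by $V(x_L)=0$ and $V(x)=c(x)+\sum_a\pi(a|x)[\Pt V](x,a)$. With $\ip{f,g}\triangleq\sum_jf(j)g(j)$, the regret is the random variable
\[
\Reg\triangleq\max_\pi\sum_{t=1}^T\ip{q^{P,\pi_t}-q^{P,\pi},\ell_t},
\]
and $q^\star$ is the occupancy measure of a maximizer.

\paragraph{An identity.}
We use the following form of the simulation lemma, proved in Appendix~\ref{app:prelim}. Sums over $x$ always exclude $x_L$.

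\begin{lemma}\label{lem:sim}
For kernels $\Pt$ and $R$, a policy $\pi$, and $V=V^{R,\pi}(\cdot;c)$,
\[
\ip{q^{\Pt,\pi},(\Pt-R)V}=\sum_x\big(q^{\Pt,\pi}(x)-q^{R,\pi}(x)\big)c(x).
\]
\end{lemma}

\paragraph{Other notation.}
For a set $G$ of pairs, $q(G)\triangleq\sum_{j\in G}q(j)$. Products, quotients, and inequalities of vectors are entrywise. The Bregman divergence of $\Psi$ is $D_\Psi$. The symbol $\lesssim$ hides a universal constant.

\section{Pooled and Audited Occupancy Mirror Descent}\label{sec:alg}

We first recall B$^2$OMD (Section~\ref{sec:review}). We then describe our schedule (Section~\ref{sec:idea}), our estimates and regularizers (Section~\ref{sec:design}), and the guarantee (Section~\ref{sec:guarantee}). For a failure probability $\delta\in(0,1)$, the parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\iota\triangleq20\log\frac{XAT}{\delta},\qquad m\triangleq\max\{\lceil X/L\rceil,d\},\qquad M\triangleq N+\frac{XA}L+m,\\
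B\triangleq2L^2m+\frac1{\iota^2}\sqrt{\frac TM},\qquad\gamma\triangleq\frac{L\iota}{mB},\qquad\eta\triangleq\frac1{100\iota},\qquad\zeta\triangleq\frac1{3LT},\qquad\alpha\triangleq\frac\zeta{XAT}.
\end{gathered}
\end{equation}

\subsection{Review of B$^2$OMD}\label{sec:review}

B$^2$OMD runs mirror descent over the occupancy measures of a confidence set, and holds each policy for a block of order $X/L$ episodes. A coin selects one half of the block to estimate the losses and their value function. The other half supplies two corrections. One repairs the importance weights of the loss estimate, and the other is a bias that estimates the effect of the transition error. After these corrections, only errors of second order in the confidence widths remain.

Three things keep this method at $L\sqrt{XAT}$, or at best $L\sqrt{XT}$, when rows are shared. First, the bias of a pair uses only the visits to that pair. Second, the noise of the bias has total variance $L^2$, and is absorbed by a log-barrier whose penalty counts all $XA$ pairs. Third, the mean of the input is an advantage function with squared local norm up to $L^2$, compared with $L$ for a loss function. Its analysis therefore charges $L^{3/2}\sqrt{mT}$ for blocks of length $m$, instead of $L\sqrt{mT}$. Separately, the coin relies on an oblivious adversary. When the losses come from the later half, an adaptive adversary can correlate them with the corrections.

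\subsection{General Idea: Auditing Each Block with the Next Episodes}\label{sec:idea}

In round $k$, we play a policy $\pi_k$ for a \emph{main block} $\cT_k$ of $m$ episodes and record its losses. The corrections come from the $m$ episodes that directly follow, called the \emph{audit block} $\cT_k'$. Their trajectories are drawn after all losses of $\cT_k$ have been chosen. If
\begin{equation}\label{eq:test}
\prod_{h=0}^{L-1}\ \max_{x\in\cX_h,\,a}\frac{\pi_k(a|x)}{\pi_{k+1}(a|x)}\le2,
\end{equation}
then $\cT_k'=\cT_{k+1}$, and we reweight its trajectories to $\pi_k$. Otherwise, $\cT_k'$ is an \emph{extra block}, in which we play $\pi_k$ again and ignore the losses. Evaluating a policy on later episodes through action likelihood ratios is due to \citet{kulkarni}, and \citet{li} use a test like \eqref{eq:test}.

Round $k$ produces a linear function $g_k$ of occupancy measures, which is available at the end of $\cT_{k+1}$ because $m\ge d$. We use it to compute the decision $\qh_{k+2}$ by a step anchored at both $\qh_k$ and $\qh_{k+1}$. The first anchor has the right local geometry for $g_k$, as in the interleaving reduction for delays \citep{weinberger}. The second anchor pays for the extra blocks.

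\subsection{Designing the Estimates and the Regularizers}\label{sec:design}

\paragraph{Confidence sets.}
Let $n_k(G)$ count the visits to class $G$ in $\cT_1,\dots,\cT_{k-1}$, and let $n_k(G,o)$ count those followed by label $o$. The set $\cP_k$ consists of all transitions $\Pt$ with
\begin{equation}\label{eq:conf}
\Big|\sqrt{n_k(G)\Pt(o|j)}-\sqrt{n_k(G,o)}\Big|\le2\sqrt\iota\qquad\text{for every edge $(j,o)$ and $G=G(j)$.}
\end{equation}
We do not force the rows of $\Pt$ in a class to agree. Each constraint is an interval for $\Pt(o|j)=q(j,o)/q(j)$, so
\[
\Omega_k\triangleq\{q^{\Pt,\pi}:\ \Pt\in\cP_k,\ \pi\text{ a policy},\ q^{\Pt,\pi}(j)\ge\alpha\text{ for all }j\}
\]
is a polytope in the edge variables $q(j,o)$. The decision $\qh_k\in\Omega_k$ determines $\pi_k$ and $\Ph_k\in\cP_k$ through $\qh_k=q^{\Ph_k,\pi_k}$.

Following the active edges of \citet{li}, we call $(j,o)$ \emph{trusted} in round $k$ if $n_k(G(j),o)\ge144L^2\iota$. The kernels $R_k$ and $\bar R_k$ vanish on untrusted edges. On trusted edges they equal the lower and upper endpoints $(\sqrt{n_k(G,o)}\mp2\sqrt\iota)^2/n_k(G)$ of \eqref{eq:conf}. Since $(\frac{1+y}{1-y})^2\le1+6y$ for $0\le y\le\frac16$, every trusted edge has
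\begin{equation}\label{eq:rel}
w_k(j,o)\triangleq\frac{\bar R_k(o|j)}{R_k(o|j)}-1\le12\sqrt{\frac{\iota}{n_k(G(j),o)}}\le\frac1L.
\end{equation}
Let $U_k$ equal $\bar R_k$ on trusted edges and $\Ph_k$ elsewhere. Our importance weights are based on $u_k\triangleq q^{U_k,\pi_k}$.

\paragraph{Loss estimate construction.}
Let $\chi_{k,t}(j)$ indicate that episode $t$ reaches the pair $j$ using only edges trusted in round $k$. For $t\in\cT_k'$, let $\omega_{k,t}(j)$ be $\chi_{k,t}(j)$ times the product of the ratios $\pi_k/\pi$ over the actions up to and including that of $j$, where $\pi$ is the policy played in $\cT_k'$. By \eqref{eq:test}, $\omega_{k,t}(j)\le2$. For $j=(x,a)$, define
\[
O_k(j)\triangleq\sum_{t\in\cT_k}\chi_{k,t}(j)\ell_t(j),\qquad c_k(j)\triangleq\frac{O_k(j)}{m(u_k(x)+\gamma)}.
\]
We write $O_k(x)$, $c_k(x)$, and $\omega_{k,t}(x)$ for the sums over actions. The loss estimate is that of \citet{zhang}, with the reach probability measured in the audit block:
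\begin{equation}\label{eq:loss}
\lh_k(j)\triangleq\frac{O_k(j)}{u_k(j)}\left(1+\frac{u_k(x)-\frac1m\sum_{t\in\cT_k'}\omega_{k,t}(x)}{u_k(x)+\gamma}\right).
\end{equation}

\paragraph{Bias construction.}
Let $V_k\triangleq V^{R_k,\pi_k}(\cdot;c_k)$ and
\[
\td_k(j,o)\triangleq\ind{(j,o)\text{ trusted}}\,V_k(x^+(j,o))-[R_kV_k](j).
\]
Let $o_t(i)$ be the label that follows the pair $i$ when episode $t$ visits it. It is a valid sample for every pair in the class of $i$, in any layer. We therefore define
\begin{align}
b_k(j)&\triangleq\frac1{u_k(G(j))}\sum_{t\in\cT_k'}\sum_{i\in G(j)}\omega_{k,t}(i)\,\td_k(j,o_t(i)),\label{eq:bias}\\
s_k(q)&\triangleq m\sum_{(j,o)\text{ trusted}}\big(q(j)R_k(o|j)-q(j,o)\big)V_k(x^+(j,o)).\label{eq:shift}
\end{align}
The term $b_k$ estimates the value that the true transition adds to the prediction $R_kV_k$. The term $s_k(q)$ subtracts what the transition of $q$ adds. Placing the latter on trusted edges follows \citet{li}.

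\paragraph{Bonus construction.}
For $j=(x,a)$ in class $G$, the variance and the range of the noise are measured by
\begin{align*}
\Sigma_k(j)&\triangleq m\left(\frac1{u_k(j)}+\frac{u_k(x)c_k(j)^2}{u_k(j)^2}+\frac{\sigma_k^2(j)}{u_k(G)}\right),\quad\text{where }\sigma_k^2\triangleq R_k(V_k^2)-\Big(1-\frac1L\Big)(R_kV_k)^2,\\
\nu_k(j)&\triangleq MB+\frac B{u_k(j)}+\frac{LB}{u_k(G)},\qquad\bar\nu_k(j)\triangleq MB+\max_{l\le k}\frac B{u_l(j)}+\max_{l\le k}\frac{LB}{u_l(G)}.
\end{align*}
With $\bar\nu_0\triangleq0$, the bonus and the input of mirror descent are
\begin{equation}\label{eq:input}
\beta_k\triangleq\frac{4\Sigma_k}{\nu_k}+16\iota(\bar\nu_k-\bar\nu_{k-1}),\qquad g_k(q)\triangleq\ip{q,\lh_k+b_k-\beta_k}+s_k(q).
\end{equation}
The bonuses add up to a Freedman confidence width at every pair. Their second part cancels the largest importance weight so far, which \citet{lee} achieve with increasing learning rates.

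\paragraph{Regularizer construction.}
For a set $G$ of pairs, let
\[
\psi_G(q)\triangleq\sum_{j\in G}\frac{q(j)}{q(G)}\log\frac{q(j)}{q(G)}-2\iota^2\log q(G).
\]
Combining a barrier on groups with an entropy inside each group is in the spirit of work on feedback graphs \citep{leegraph,erez}. The first sum is not convex in $q$, but Lemma~\ref{lem:stab} shows that $\psi_G$ is convex on our domain. Let $\rho(j,o)$ be the value of $R_l(o|j)$ in the first round $l$ in which $(j,o)$ is trusted. Our regularizers are
\begin{align*}
\Psi(q)&\triangleq MB\sum_jq(j)\log q(j)+B\sum_j\psi_{\{j\}}(q)+LB\sum_{\text{classes }G}\psi_G(q),\\
\Phi_k(q)&\triangleq L^2MB\sum_{(j,o)\text{ trusted in round }k}\frac{q(j,o)^2}{\rho(j,o)\,q(j)}.
\end{align*}
The three parts of $\Psi$ match the three parts of $\nu_k$. The heavy weight $LB$ is paid only $N$ times. For $\Phi_k$, writing $P^q(o|j)\triangleq q(j,o)/q(j)$, a direct calculation gives
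\begin{equation}\label{eq:dphi}
D_{\Phi_k}(q,\tilde q)=L^2MB\sum_{(j,o)\text{ trusted}}q(j)\,\frac{\big(P^q(o|j)-P^{\tilde q}(o|j)\big)^2}{\rho(j,o)}.
\end{equation}
The factor $L^2$ slows the plausible transition enough to make $s_k$ as stable as a loss function with entries in $[0,1]$. It costs nothing in the penalty, because trusted edges are already known to relative accuracy $1/L$. For $k\ge0$, the update is
\begin{equation}\label{eq:update}
\qh_{k+2}\in\mathop{\mathrm{arg\,min}}_{q\in\Omega_{k+2}}\Big\{g_k(q)+\frac1\eta D_\Psi(q,\qh_k)+\frac1\eta D_\Psi(q,\qh_{k+1})+D_{\Phi_k}(q,\qh_k)\Big\}.
\end{equation}

\subsection{Algorithm Overview and Guarantee}\label{sec:guarantee}

The full procedure is given below. Each round needs dynamic programming and one convex program over a polytope with $O(X^2A)$ variables and constraints.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: PA-OMD.} Set the parameters by \eqref{eq:params}. Let $\qh_0=\qh_1$ minimize $\Psi$ over $\Omega_1$, and let $g_0=\Phi_0=0$. For $k=1,2,\dots$, until $T$ episodes have been played:
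\begin{enumerate}
\item Play the policy $\pi_k$ of $\qh_k$ for the $m$ episodes of $\cT_k$.
\item If $k\ge2$, compute $g_{k-1}$ from $\cT_{k-1}$ and $\cT_{k-1}'$ by \eqref{eq:loss}--\eqref{eq:input}.
\item Form $\Omega_{k+1}$, and compute $\qh_{k+1}$ from $g_{k-1}$ by \eqref{eq:update}.
\item If \eqref{eq:test} holds, let $\cT_k'=\cT_{k+1}$. Otherwise play $\pi_k$ for $m$ more episodes, which form $\cT_k'$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
Against any adaptive adversary, with probability at least $1-\delta$, PA-OMD satisfies
\[
\Reg\lesssim\iota^2\Big(\sqrt{LXAT}+L\sqrt{NT}+L\sqrt{dT}\Big)+\iota^4L^3(S+d)\Big(N+\frac{XA}L+d\Big).
\]
\end{theorem}

Taking $\delta=1/(2T)$ gives the same bound in expectation. The two partitions of Section~\ref{sec:prelim} give the following.

\begin{corollary}
Let $d=0$. Against any adaptive adversary, with probability at least $1-\delta$,
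\begin{align*}
\Reg&\lesssim\iota^2L\sqrt{XAT}+\iota^4L^3SXA&&\text{in every layered MDP,}\\
\Reg&\lesssim\iota^2L\sqrt{SAT}+\iota^4L^3S^2A&&\text{in every time-homogeneous MDP.}
\end{align*}
\end{corollary}

The next proposition adapts the construction of \citet{domingues} and is proved in Appendix~\ref{app:lower}. In its range, $\sqrt{LXAT}\le L\sqrt{NT}$, so it matches the leading term of Theorem~\ref{thm:main} for $d=0$.

\begin{proposition}\label{prop:lower}
Let $A\ge2$, $S\ge4$, $L\ge8\log_2S$, and $X=(L-1)S+2$. For $2SA\le N\le XA$ and $T\ge N$, there is a partition with at most $N$ classes for which every algorithm has worst-case expected regret $\Omega(L\sqrt{NT})$. For time-homogeneous MDPs and $T\ge SA$, every algorithm has worst-case expected regret $\Omega(L\sqrt{SAT})$.
\end{proposition}

\section{Analysis}\label{sec:analysis}

We assume $m\le T$, since otherwise $\Reg\le Lm$ already proves the theorem. Let $K\triangleq\lceil T/m\rceil$, so that $Km\le2T$. For the analysis, we continue the process with zero losses after episode $T$, until $\qh_{K+2}$ has been computed. Let $P_0$ be the transition whose rows mix those of $P$ with the uniform distribution, with weights $1-\zeta$ and $\zeta$. All lemmas of this section are proved in Appendix~\ref{app:analysis}.

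\begin{lemma}\label{lem:conf}
The sets $\Omega_1,\dots,\Omega_{K+2}$ are nonempty. With probability at least $1-6(XAT)^3e^{-\iota}$, both $P$ and $P_0$ lie in $\cP_k$ for all $k\le K+2$.
\end{lemma}

We let $\cE$ be the intersection of this event with the concentration events used in Appendix~\ref{app:analysis}, where we check that $\Pr[\cE]\ge1-\delta$. As in \citet{lee}, we compare with
\[
q^\circ\triangleq\Big(1-\frac1T\Big)q^\star+\frac1Tq^{P_0,\pi^{\mathrm u}},
\]
where $\pi^{\mathrm u}$ is the uniform policy. Since $q^\circ(j)\ge\alpha$, on $\cE$ it lies in every $\Omega_k$.

Write $q_k\triangleq q^{P,\pi_k}$ and $\ell^k\triangleq\sum_{t\in\cT_k}\ell_t$, and let $K'$ be the number of rounds $k\le K$ with an extra block. An extra block adds at most $mL$ to the regret. Hence, with sums over $k=1,\dots,K$,
\begin{equation}\label{eq:decomp}
\Reg\le\underbrace{\sum_k\big(\ip{q_k,\ell^k}-g_k(\qh_k)\big)}_{\Lrn}+\underbrace{\sum_k\big(g_k(\qh_k)-g_k(q^\circ)\big)+mLK'}_{\Omd}+\underbrace{\sum_k\big(g_k(q^\circ)-\ip{q^\star,\ell^k}\big)}_{\Cmp}.
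\end{equation}

\subsection{Bounding Each Term}

\paragraph{Confidence widths.}
Define
\[
\varepsilon_k(j)\triangleq\min\Big\{1,\frac{L^2S\iota}{n_k(G(j))}\Big\},\qquad v_k\triangleq\ip{q_k,\varepsilon_k},\qquad W\triangleq m\sum_kv_k,
\]
with $\varepsilon_k(j)=1$ for a zero count. Let $P_k'$ and $\Ph_k'$ be $P$ and $\Ph_k$ with the untrusted edges set to zero. We write
\[
q_k'\triangleq q^{P_k',\pi_k},\qquad\Delta_k\triangleq u_k-q^{R_k,\pi_k},\qquad\mu_k(j)\triangleq\sum_o(P_k'-R_k)(o|j).
\]
Both $\chi_{k,t}(j)$ for $t\in\cT_k$ and $\omega_{k,t}(j)$ for $t\in\cT_k'$ have conditional mean $q_k'(j)$. The function $\mu_k$ is constant on each class.

\begin{lemma}\label{lem:reach}
Suppose that $P\in\cP_k$. Then $\qh_k$ and $q_k'$ lie between $q^{R_k,\pi_k}$ and $u_k$, and $u_k\le e\qh_k$. Moreover,
\[
\sum_x\big(q_k(x)-q_k'(x)\big)+\sum_x\frac{\Delta_k(x)^2}{u_k(x)}+\ip{\Delta_k,L\mu_k}\lesssim Lv_k,\qquad\sum_x\frac{\gamma\Delta_k(x)}{u_k(x)+\gamma}\lesssim Lv_k+\sqrt{X\gamma v_k}.
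\]
\end{lemma}

\begin{lemma}\label{lem:width}
On $\cE$, $W\lesssim N(Lm+L^2S\iota^2)$.
\end{lemma}

\paragraph{Size of the estimates.}
For $j=(x,a)$ in class $G$, let
\[
\theta_k(x)\triangleq1+\frac{u_k(x)-q_k'(x)}{u_k(x)+\gamma},\qquad r_k(j)\triangleq\frac{q_k'(G)}{u_k(G)}.
\]
Let $\xi_k'$ be $\lh_k+b_k$ minus its conditional mean at the start of the audit block, and let $\xi_k(j)\triangleq\theta_k(x)\big(O_k(j)-q_k'(j)\ell^k(j)\big)/u_k(j)$. Then
\begin{align}
\lh_k(j)+b_k(j)&=\theta_k(x)\frac{O_k(j)}{u_k(j)}+m\,r_k(j)[(P_k'-R_k)V_k](j)+\xi_k'(j)\label{eq:mean1}\\
&=\theta_k(x)\frac{q_k'(x)}{u_k(x)}\ell^k(j)+m\,r_k(j)[(P_k'-R_k)V_k](j)+\xi_k(j)+\xi_k'(j).\label{eq:mean2}
\end{align}
If $P\in\cP_k$, then $r_k\le1$, and the coefficient of $\ell^k(j)$ lies in $[0,1]$ because $y(2-y)\le1$. Define
\[
\Lambda\triangleq LMB,\qquad C_k\triangleq\sum_xu_k(x)c_k(x)^2.
\]

\begin{lemma}\label{lem:size}
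On $\cE$, every round $k\le K$ has $V_k\le B$, $0\le\beta_k\le17\iota\nu_k$, and $|\xi_k|+|\xi_k'|\le16\iota\nu_k$. Furthermore,
\begin{align}
\sum_k\Big(\frac mB(L+C_k)+\ip{u_k,\beta_k}\Big)&\lesssim\frac{LT}B+\iota^2\Lambda,\label{eq:sum1}\\
\sum_k\Big\langle u_k,\frac{\xi_k^2+\xi_k'^2}{\nu_k}\Big\rangle&\lesssim\frac{LT}B+\iota^3\Lambda.\label{eq:sum2}
\end{align}
\end{lemma}

\paragraph{Bounding \Cmp{} and \Lrn.}
The bonuses dominate the cumulative noise at every pair. The next bound therefore holds even though $q^\star$ depends on the whole run.

\begin{lemma}\label{lem:comp}
On $\cE$, $\Cmp\le L+B$.
\end{lemma}

On the learner's side, the two corrections cancel the errors of first order in the confidence widths.

\begin{lemma}\label{lem:learner}
On $\cE$, $\Lrn\lesssim LT/B+\iota^2\Lambda+\iota LW$.
\end{lemma}

\paragraph{Bounding \Omd.}
Up to logarithms, every part of the regularizer has penalty $\Lambda$, and every part of the input has stability cost $L/B$ per episode.

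\begin{lemma}\label{lem:omd}
On $\cE$, $\Omd\lesssim LT/B+\iota^4\Lambda$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

On $\cE$, inserting Lemmas~\ref{lem:comp}--\ref{lem:omd} into \eqref{eq:decomp} gives
\[
\Reg\lesssim\frac{LT}B+\iota^4LMB+\iota LW.
\]
By the choice of $B$, we have $LT/B\le\iota^2L\sqrt{MT}$ and $\iota^4LMB=\iota^2L\sqrt{MT}+2\iota^4L^3mM$. Lemma~\ref{lem:width} gives $\iota LW\lesssim\iota^3L^3(m+S)M$. Thus
\[
\Reg\lesssim\iota^2L\sqrt{MT}+\iota^4L^3(m+S)M.
\]
Finally, $L<X\le2LS$ implies $m\lesssim S+d$ and $M\lesssim N+XA/L+d$. \qed

\section{Conclusion}

For large $T$, an unknown transition adds only $\otil(L\sqrt{NT})$ to the known-transition regret $\otil(\sqrt{LXAT})$, even against an adaptive adversary. In particular, the minimax regret of time-homogeneous adversarial MDPs with bandit feedback is $\widetilde\Theta(L\sqrt{SAT})$ for large $T$, under the mild size conditions of Proposition~\ref{prop:lower}. Our algorithm needs the classes as input, and we do not claim that its additive term or its logarithmic factors are optimal.

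\appendix

\section{Omitted Details in Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $q=q^{\Pt,\pi}$. Grouping paths by their last edge gives $\ip{q,\Pt V}=\sum_xq(x)V(x)-V(x_0)$. The recursion for $V$ gives $\ip{q,RV}=\sum_xq(x)(V(x)-c(x))$. Hence $\ip{q,(\Pt-R)V}=\sum_xq(x)c(x)-V(x_0)$. The case $\Pt=R$ shows that $V(x_0)=\sum_xq^{R,\pi}(x)c(x)$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:analysis}}\label{app:analysis}

Within a fixed round, we often drop the index $k$. We use that $\iota\ge13$ and $\iota\ge2+\log(L/\alpha)$, together with the following standard inequalities.

\begin{lemma}\label{lem:conc}
Let $(Z_t)$ be a finite adapted sequence, let $\E_t$ denote expectation given the past, and fix $z>0$. Each of the following holds with probability at least $1-e^{-\iota}$.
\begin{enumerate}
\item[(a)] If $0\le Z_t\le z$, then $\sum_tZ_t\le2\sum_t\E_tZ_t+z\iota$.
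\item[(b)] If $0\le Z_t\le z$, then $\sum_t\E_tZ_t\le2\sum_tZ_t+2z\iota$.
\item[(c)] If $|Z_t|\le z$ and $\E_tZ_t=0$, then $\sum_tZ_t\le\frac1z\sum_t\E_tZ_t^2+z\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=Z_t/z$ in $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, and in $e^y\le1+y+y^2$ on $[-1,1]$. Then apply Markov's inequality to the resulting exponential supermartingales.
\end{proof}

\paragraph{The event $\cE$.}
Whenever we apply Lemma~\ref{lem:conc}, the terms of round $k$ are understood to be multiplied by $\ind{P\in\cP_k}$, which is determined before $\cT_k$. Terms from the audit block are also multiplied by $\ind{\max_xc_k(x)\le B/L}$, which is determined before $\cT_k'$. Here the past includes all chosen losses, whether or not they have been revealed. Sums over main blocks and sums over audit blocks are always treated separately. Each of the two families consists of disjoint intervals in increasing order, and membership of an episode is determined before it starts.

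The event $\cE$ is the intersection of the event of Lemma~\ref{lem:conf} with all these applications. On $\cE$, all the indicators equal one, by Lemma~\ref{lem:conf} and Step~1 in the proof of Lemma~\ref{lem:size}. There are at most $30(XAT)^2$ applications, so $\Pr[\cE^c]\le(XAT)^{10}e^{-\iota}\le\delta$.

\subsection{Proofs for the Confidence Widths}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
All counts are at most $L(K+1)m\le3LT=1/\zeta$. Mixing a row with the uniform distribution with weight $\zeta$ therefore changes $\sqrt{n_k(G)\Pt(o|j)}$ by at most $1\le\sqrt\iota$. Take the empirical rows mixed in this way, and uniform rows for unvisited classes. With the uniform policy, they give a point of $\Omega_k$.

The labels observed after visits to a class in main blocks can be taken to be the initial segment of an i.i.d.\ sequence. Let a label have probability $p$, and frequency $\hat p$ among the first $n$ terms. The Chernoff bound and the inequality $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$ give $\Pr[|\sqrt{n\hat p}-\sqrt{np}|>\sqrt\iota]\le2e^{-\iota}$. A union bound over classes, labels, and $n\le3LT$ shows that $P$ satisfies \eqref{eq:conf} with radius $\sqrt\iota$ with the stated probability. Then $P_0$ satisfies it with radius $2\sqrt\iota$.
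\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
By \eqref{eq:rel}, $R\le\Ph\le U\le(1+1/L)\Ph$ and $R\le P'\le\bar R\le U$. This proves the first claims. Likewise, $\bar q\triangleq q^{\bar R,\pi}$ satisfies $\bar q\le u$ and $\bar q\le eq_k$.

By \eqref{eq:conf}, a transition in $\cP_k$ gives an untrusted edge probability at most $196L^2\iota/n(G)$, and a trusted edge probability at most $2n(G,o)/n(G)$. Together with \eqref{eq:rel}, this shows that every $\Pt\in\cP_k$ has
\begin{equation}\label{eq:rows}
\sum_{o\text{ untrusted}}\Pt(o|j)\lesssim\varepsilon(j),\qquad\sum_{o\text{ trusted}}\Pt(o|j)w(j,o)^2\lesssim\frac{\varepsilon(j)}{L^2}.
\end{equation}
Summing over the first untrusted edge, a trajectory of $(\Pt,\pi)$ uses such an edge with probability $\lesssim\ip{\bar q,\varepsilon}\lesssim v$. For $\Pt=P$, this gives $\sum_x(q_k-q')(x)\lesssim Lv$.

Now split $\Delta=z+y$, where $z\triangleq u-\bar q$ and $y\triangleq\bar q-q^{R,\pi}$. The quantity $z(x)$ is the $U$-weight of the paths to $x$ that contain an untrusted edge. It is at most $e$ times their $\Ph$-weight, so $\sum_xz(x)\lesssim Lv$.

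For a path $\tau$ of trusted edges, let $\bar q(\tau)$ be its weight under $(\bar R,\pi)$. Its weight under $(R,\pi)$ is at least $\bar q(\tau)(1-\sum_{(j,o)\in\tau}w(j,o))$. Two applications of Cauchy--Schwarz give, with $0/0=0$,
\[
\frac{y(x)^2}{\bar q(x)}\le L\sum_{\tau\text{ ending at }x}\bar q(\tau)\sum_{(j,o)\in\tau}w(j,o)^2.
\]
The weight $\bar q(\tau)$ is at most $e$ times the true probability of $\tau$. By \eqref{eq:rows}, the right side therefore sums to $\lesssim v/L$ over each layer. Hence $\sum_xy(x)^2/\bar q(x)\lesssim v$.

The bound on $\sum_x\Delta^2/u$ now follows from $\Delta^2/u\le2z+2y^2/\bar q$. Also, every function $f$ on pairs with values in $[0,1]$ satisfies
\[
\ip{\Delta,f}\les\!sim Lv+\sqrt{v\ip{\bar q,f^2}}.
\]
For $f(x,a)=\gamma/(u(x)+\gamma)$, we have $\ip{\bar q,f^2}\le X\gamma$. For $f=L\mu$, note that $\mu(j)\le\sum_{o\text{ trusted}}R(o|j)w(j,o)$. Thus $f\le1$ by \eqref{eq:rel}, and $f^2\lesssim\varepsilon$ by Cauchy--Schwarz and \eqref{eq:rows}, so $\ip{\bar q,f^2}\lesssim v$. These two choices give the remaining bounds.
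\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Apply Lemma~\ref{lem:conc}(b) with $z=L$ to the sums of $\varepsilon_k$ along the trajectories of the main blocks. It shows that $W$ is at most $2L\iota$ plus twice
\[
\sum_G\sum_k\big(n_{k+1}(G)-n_k(G)\big)\min\Big\{1,\frac{L^2S\iota}{n_k(G)}\Big\}.
\]
A block adds at most $mL$ visits to $G$, so the rounds with $n_k(G)<mL$ contribute at most $2mL$. In the other rounds $n_{k+1}(G)\le2n_k(G)$, and the summand is at most $2L^2S\iota\log(n_{k+1}(G)/n_k(G))$. These terms telescope to at most $2L^2S\iota^2$.
\end{proof}

\subsection{Proofs for the Size of the Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
\emph{Step 1: ranges.}
Lemma~\ref{lem:conc}(a), applied for each $k$ and $x$, gives $O(x)\le2mu(x)+\iota$. Hence $c(x)\le\max\{2,\iota/(m\gamma)\}=B/L$, and $V\le B$. We have $mu(j)\le B^2$, $mu(x)c(j)^2\le O(j)c(j)\le B^2$, and $m\sigma^2(j)\le MB\cdot LB$. It follows that $\Sigma\le2\nu^2$. Since $0\le\bar\nu_k-\bar\nu_{k-1}\le\nu_k$, we get $0\le\beta\le17\iota\nu$. We also record that
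\begin{equation}\label{eq:mass}
\ip{u,\nu}\le eLMB+XAB+NLB\le4\Lambda.
\end{equation}

\emph{Step 2: increments.}
Each of $\xi(j)$ and $\xi'(j)$ is a sum of $m$ martingale differences, one per episode. We claim that
\begin{equation}\label{eq:incr}
\text{each has size at most $4\nu(j)$, and the $2m$ conditional variances sum to at most $16\Sigma(j)$.}
\end{equation}
For $\xi(j)$, the uncentered term $\theta(x)\chi_t(j)\ell_t(j)/u(j)$ lies in $[0,2/u(j)]$ and has second moment at most $4/u(j)$. For $\xi'(j)$, with $G=G(j)$, the uncentered term is
\[
\frac{Y_t}{u(G)}-\frac{c(j)\omega_t(x)}{u(j)},\qquad Y_t\triangleq\sum_{i\in G}\omega_t(i)\,\td(j,o_t(i)).
\]
Its absolute value is at most $2LB/u(G)+2B/u(j)\le2\nu(j)$. Also $\E_t[\omega_t(x)^2]\le2u(x)$. To prove \eqref{eq:incr}, it remains to show that $\E_tY_t^2\le8u(G)\sigma^2(j)$.

Let $o\sim P(\cdot|j)$. Then $\td(j,o)$ has mean $\overline{\td}\triangleq[(P'-R)V](j)\in[0,[RV](j)/L]$. Because $R\le P'\le2R$, its second moment is at most
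\[
2\sum_oR(o|j)\big(V(x^+(j,o))-[RV](j)\big)^2+2\Big(1-\sum_oR(o|j)\Big)[RV](j)^2=2\big[R(V^2)-(RV)^2\big](j).
\]
The weight $\omega_t(i)$ is determined before $o_t(i)\sim P(\cdot|j)$ is drawn. Thus $\sum_{i\in G}\omega_t(i)(\td(j,o_t(i))-\overline{\td})$ is a martingale along the trajectory, with second moment at most $4u(G)[R(V^2)-(RV)^2](j)$. The sum $\sum_{i\in G}\omega_t(i)$ is at most $2L$ and has mean at most $u(G)$. The remainder $\overline{\td}\sum_{i\in G}\omega_t(i)$ therefore has second moment at most $2u(G)[RV](j)^2/L$. Adding the two bounds and doubling proves the claim.

By \eqref{eq:incr} and Lemma~\ref{lem:conc}(c) with $z=4\nu(j)$, applied for each round, pair, sign, and block, we obtain $|\xi|+|\xi'|\le4\Sigma/\nu+8\iota\nu\le16\iota\nu$.

\emph{Step 3: total variance.}
This step follows the calculation of \citet{zhang}. Since $R\le\Ph$, Cauchy--Schwarz gives $V^2\le LV^{\Ph,\pi}(\cdot;c^2)$. Averaging over each layer with weights $\qh$ and summing over the layers yields
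\begin{equation}\label{eq:v2}
\ip{\qh,(RV)^2}\le\ip{\qh,R(V^2)}\le\sum_x\qh(x)V(x)^2\le L^2C.
\end{equation}
By Jensen's inequality, $\ip{\qh,(RV)^2}\ge\sum_x\qh(x)(V(x)-c(x))^2$. Hence
\[
\ip{\qh,R(V^2)-(RV)^2}\le2\sum_x\qh(x)V(x)c(x)\le2LC,
\]
and $\ip{\qh,\sigma^2}\le3LC$. Use $\nu(j)\ge B/u(j)$ for the first two terms of $\Sigma$, and $\nu(j)\ge LB/u(G(j))$ for the third. This gives
\begin{equation}\label{eq:var}
\ip{u,\Sigma/\nu}\le\frac mB\big(eL+C+3eC\big).
\end{equation}

\emph{Step 4: summation.}
On $\cE$, $C$ equals $\sum_xu(x)c(x)\min\{c(x),B/L\}$. The latter is always at most $B$, since $\sum_xu(x)c(x)\le L$. Given the past at the start of $\cT_k$, $O(x)$ is at most a $\mathrm{Binomial}(m,q'(x))$ variable. The conditional mean of the truncated sum is thus at most $\sum_x(u(x)+1/m)\le4L$. Lemma~\ref{lem:conc}(a) gives $\sum_kC_k\le8KL+B\iota$.

For any sequence $y_k\in[\alpha,eL]$, with the maximum over an empty set taken as zero,
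\[
\sum_ky_k\Big(\max_{l\le k}\frac1{y_l}-\max_{l<k}\frac1{y_l}\Big)\le1+\log\frac{eL}\alpha\le\iota.
\]
Therefore $\sum_k\ip{u_k,\bar\nu_k-\bar\nu_{k-1}}\le4\iota\Lambda$. With \eqref{eq:var} and $Km\le2T$, this proves \eqref{eq:sum1}.

For \eqref{eq:sum2}, let $Z_k\triangleq\ip{u_k,\min\{\xi_k^2,(16\iota\nu_k)^2\}/\nu_k}$. By \eqref{eq:mass}, $Z_k\lesssim\iota^2\Lambda$. By the second-moment bounds of Step~2, its conditional mean at the start of $\cT_k$ is at most $16\ip{u_k,\Sigma_k/\nu_k}$. Lemma~\ref{lem:conc}(a) and \eqref{eq:sum1} give $\sum_kZ_k\lesssim LT/B+\iota^3\Lambda$, and the truncation is inactive on $\cE$. The argument for $\xi_k'$ is the same, conditioning at the start of $\cT_k'$.
\end{proof}

\subsection{Proofs for Bounding \Cmp{} and \Lrn}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Fix $j$. For each power of two $z$ between $4MB$ and $8(MB+2LB/\alpha)$, apply Lemma~\ref{lem:conc}(c) to the increments of $\sum_k\xi_k(j)\ind{4\nu_k(j)\le z}$, and likewise for $\xi_k'(j)$. There are at most $9XAT$ such values of $z$. One of them lies in $[4\bar\nu_K(j),8\bar\nu_K(j))$, and for it all the indicators equal one. By \eqref{eq:incr},
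\[
\sum_k\big(\xi_k(j)+\xi_k'(j)\big)\le\sum_k\frac{4\Sigma_k(j)}{\nu_k(j)}+16\iota\bar\nu_K(j)=\sum_k\beta_k(j).
\]
Since $(P_k'-R_k)V_k\ge0$, \eqref{eq:mean2} gives the entrywise inequality
\[
\sum_k(\lh_k+b_k-\beta_k)\le\sum_k\big(\ell^k+m(P_k'-R_k)V_k\big).
\]
Next, $q^\circ(j,o)\ge(1-\zeta)q^\circ(j)P(o|j)$ and $V_k\le B$, so
\[
s_k(q^\circ)\le-m\ip{q^\circ,(P_k'-R_k)V_k}+m\zeta LB.
\]
Hence $\sum_kg_k(q^\circ)\le\sum_k\ip{q^\circ,\ell^k}+B$. At most $T$ losses are nonzero, so replacing $q^\circ$ by $q^\star$ on the right costs at most $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Fix a round. Lemma~\ref{lem:sim}, applied with $\Ph$ and with $P'$, gives
\[
s(\qh)\ge-m\ip{\qh,(\Ph-R)V}=-m\ip{q',(P'-R)V}+m\sum_x\big(q'(x)-\qh(x)\big)c(x).
\]
At each state, expanding the definition of $\theta$ shows that
\[
\frac{\qh}u\,\theta+\frac{q'-\qh}{u+\gamma}=1-\Big(1-\frac{\qh}u\Big)\Big(1-\frac{q'}{u+\gamma}\Big).
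\]
Combining these two facts with \eqref{eq:mean1}, we obtain
\begin{equation}\label{eq:learner}
g(\qh)\ge\sum_xO(x)-\mathrm{Err}+\ip{\qh,\xi'}-\ip{u,\beta},
\end{equation}
where
\[
\mathrm{Err}\triangleq\sum_xO(x)\Big(1-\frac{\qh(x)}{u(x)}\Big)\Big(1-\frac{q'(x)}{u(x)+\gamma}\Big)+m\big\langle(q'-r\qh)_+,(P'-R)V\big\rangle.
\]
The last term of \eqref{eq:learner} is covered by \eqref{eq:sum1}. We bound the other three in turn.

\emph{Observed losses.}
The loss recorded in a main episode $t$ lies in $[0,L]$ and has conditional mean $\ip{q_k',\ell_t}$. Lemma~\ref{lem:conc}(c) with $z=LB$ and Lemma~\ref{lem:reach} give
\[
\sum_k\Big(\ip{q_k,\ell^k}-\sum_xO_k(x)\Big)\lesssim LW+\frac{LT}B+\iota LB.
\]

\emph{Second-order error.}
The value $V$ is a linear function of the numbers $O(x)$ with nonnegative coefficients. Hence $\mathrm{Err}=\sum_x\kappa(x)O(x)$, where $\kappa\ge0$ is determined before $\cT_k$. For every nonnegative vector $O$, Lemma~\ref{lem:sim} gives $m\ip{q',(P'-R)V}\le\sum_xO(x)$. Thus $\kappa\le2$, and Lemma~\ref{lem:conc}(a) yields
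\[
\sum_k\mathrm{Err}_k\le2m\sum_k\sum_x\kappa_k(x)q_k'(x)+2L\iota.
\]
The inner sum is $\mathrm{Err}/m$ evaluated at $O=mq'$. For this vector, $c\le1$ and $V\le L$, so
\[
\sum_x\kappa(x)q'(x)\le\sum_x\Delta(x)\Big(\frac{\Delta(x)}{u(x)}+\frac\gamma{u(x)+\gamma}\Big)+\ip{(q'-r\qh)_+,L\mu}.
\]
We have $(q'-r\qh)_+\le(u-\qh)+(1-r)u$. Each of these two vectors sums to at most $\Delta(G)$ over a class $G$, and $\mu$ is constant on $G$. The last inner product is therefore at most $2\ip{\Delta,L\mu}$. By Lemma~\ref{lem:reach}, $\sum_x\kappa(x)q'(x)\lesssim Lv+\sqrt{X\gamma v}$. Since $X\gamma\le L^2\iota/B$, Cauchy--Schwarz and the AM--GM inequality give
\[
\sum_k\mathrm{Err}_k\lesssim LW+\sqrt{\frac{L^2\iota TW}B}+L\iota\lesssim\frac{LT}B+\iota LW+L\iota.
\]

\emph{Audit noise.}
By \eqref{eq:mass} and \eqref{eq:incr}, the increments of $\ip{\qh,\xi'}$ have size at most $16\Lambda$. Since $\ip{\qh,f}^2\le\ip{u,\nu}\ip{u,f^2/\nu}$ for every $f$, their variances sum to at most $64\Lambda\ip{u,\Sigma/\nu}\le16\Lambda\ip{u,\beta}$. Lemma~\ref{lem:conc}(c) with $z=16\Lambda$ gives
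\[
-\sum_k\ip{\qh_k,\xi_k'}\le\sum_k\ip{u_k,\beta_k}+16\iota\Lambda.
\]
Summing \eqref{eq:learner} over $k$ and using \eqref{eq:sum1} completes the proof.
\end{proof}

\subsection{Proofs for Bounding \Omd}

We first prove a deterministic stability inequality for $\Psi$. Note that $\Omega_k\subseteq\Omega_1$ for all $k$.

\begin{lemma}\label{lem:stab}
Each $\psi_G$ is convex on $\Omega_1$. If $|f|\le\nu_k/2$, then every $\tilde q\in\Omega_1$ satisfies
\[
\ip{\qh_k-\tilde q,f}\le D_\Psi(\tilde q,\qh_k)+3\ip{\qh_k,f^2/\nu_k}.
\]
\end{lemma}

\begin{proof}
Let $F(\lambda)\triangleq\lambda-1-\log\lambda$. Maximizing over $\lambda>0$ and over $\tilde p>0$, respectively, verifies that
\begin{align}
(1-\lambda)z&\le F(\lambda)+z^2&&\text{for }|z|\le1/2,\label{eq:f1}\\
(p-\tilde p)z&\le\tilde p\log(\tilde p/p)-\tilde p+p+pz^2&&\text{for }|z|\le1,\ p>0.\label{eq:f2}
\end{align}
Fix $q,\tilde q\in\Omega_1$, a set $G$, and a vector $y$ with $|y|\le1/2$. Let $p$ and $\tilde p$ be $q$ and $\tilde q$ normalized on $G$, and let $\lambda\triangleq\tilde q(G)/q(G)$. Let $H$ be the relative entropy of $\tilde p$ with respect to $p$. We claim that
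\begin{equation}\label{eq:group}
\ip{p-\lambda\tilde p,y}\le D_{\psi_G}(\tilde q,q)+3\ip{p,y^2},
\end{equation}
where inner products are over $G$. The derivative of $\ip{p,\log p}$ in $q(j)$ is $(\log p(j)-\ip{p,\log p})/q(G)$. Therefore
\[
D_{\psi_G}(\tilde q,q)=H+(1-\lambda)\ip{\tilde p-p,\log p}+2\iota^2F(\lambda).
\]
With $z\triangleq\ip{\tilde p-p,y-\log p}$, the claim \eqref{eq:group} is equivalent to
\[
\ip{p-\tilde p,y}+(1-\lambda)\ip{p,y}+(1-\lambda)z\le H+2\iota^2F(\lambda)+3\ip{p,y^2}.
\]
The first term is at most $H/2+2\ip{p,y^2}$, by \eqref{eq:f2} applied to $2y$. The second is at most $F(\lambda)+\ip{p,y^2}$, by \eqref{eq:f1}. For the third, $p\ge\alpha/L$, so the entries of $y-\log p$ lie in an interval of length $\iota$. Thus $|z|\le\iota$, and $z^2\le\iota^2H/2$ by Pinsker's inequality. Applying \eqref{eq:f1} to $z/\iota^2$ gives $(1-\lambda)z\le\iota^2F(\lambda)+H/2$. Adding the three bounds proves \eqref{eq:group}. The case $y=0$ shows that $D_{\psi_G}\ge0$, so $\psi_G$ is convex on $\Omega_1$.

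Now take $q=\qh_k$ and $y=f/\hat\nu$, where $\hat\nu(j)\triangleq MB+B/q(j)+LB/q(G(j))\ge\nu_k(j)$. Split $\ip{q-\tilde q,\hat\nu y}$ according to the three terms of $\hat\nu$. Bound the first by \eqref{eq:f2}, the second by \eqref{eq:group} for singletons, and the third by \eqref{eq:group} for classes. The total is at most $D_\Psi(\tilde q,q)+3\ip{q,\hat\nu y^2}$, and $\hat\nu y^2\le f^2/\nu_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omd}]
\emph{Step 1: telescoping.}
Since $q^\circ\in\Omega_{k+2}$, the optimality condition for \eqref{eq:update} and the three-point identity give
\[
g_k(\qh_{k+2})-g_k(q^\circ)\le\sum_{(D,\tilde q)}\Big(D(q^\circ,\tilde q)-D(q^\circ,\qh_{k+2})-D(\qh_{k+2},\tilde q)\Big),
\]
where $(D,\tilde q)$ ranges over $(D_\Psi/\eta,\qh_k)$, $(D_\Psi/\eta,\qh_{k+1})$, and $(D_{\Phi_k},\qh_k)$. Summing over $k=0,\dots,K$ yields
\begin{align}
\Omd&\le\frac3\eta D_\Psi(q^\circ,\qh_1)+\sum_{k=1}^K\Big(D_{\Phi_k}(q^\circ,\qh_k)-D_{\Phi_k}(q^\circ,\qh_{k+2})\Big)\label{eq:pen}\\
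&\quad+mLK'-\frac1\eta\sum_{k=1}^KD_\Psi(\qh_{k+1},\qh_k)\label{eq:extra}\\
&\quad+\sum_{k=1}^K\Big(g_k(\qh_k)-g_k(\qh_{k+2})-\frac1\eta D_\Psi(\qh_{k+2},\qh_k)-D_{\Phi_k}(\qh_{k+2},\qh_k)\Big).\label{eq:stab}
\end{align}

\emph{Step 2: the penalty \eqref{eq:pen}.}
Since $\qh_1$ minimizes $\Psi$ over $\Omega_1$,
\[
D_\Psi(q^\circ,\qh_1)\le\Psi(q^\circ)-\Psi(\qh_1)\lesssim\iota LMB+\iota^3(XA+LN)B\lesssim\iota^3\Lambda.
\]
We split the sum in \eqref{eq:pen} over edges using \eqref{eq:dphi}. An edge first trusted in round $l$ stays trusted and keeps its $\rho$. Its terms therefore telescope to at most its contributions to $D_{\Phi_l}(q^\circ,\qh_l)$ and $D_{\Phi_l}(q^\circ,\qh_{l+1})$. For $k\in\{l,l+1\}$, the three numbers $P^{q^\circ}(o|j)$, $\Ph_k(o|j)$, and $P(o|j)$ lie between $R_k(o|j)$ and $\bar R_k(o|j)$. So the first two differ by at most $P(o|j)/L$, and $\rho(j,o)\ge P(o|j)/2$. The edge contributes at most $4MBq^\circ(j)P(o|j)$, and these bounds sum to at most $4\Lambda$. Hence \eqref{eq:pen} is $\lesssim\iota^4\Lambda$.

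\emph{Step 3: the extra blocks \eqref{eq:extra}.}
Let $z(j)\triangleq\log(\qh_{k+1}(j)/\qh_k(j))$, and suppose that $\sum_jF(e^{z(j)})\le1/(27L)$. Then $|z|\le1$, and so $F(e^{z(j)})\ge z(j)^2/3$. Let $z_h$ be the maximum of $|z|$ over layer $h$. Cauchy--Schwarz gives $\sum_hz_h\le1/3$. Since $\pi_k/\pi_{k+1}\le e^{2z_h}$ on layer $h$ and $e^{2/3}<2$, the test \eqref{eq:test} holds. Thus, whenever the test fails, the singleton terms of $\Psi$ give
\[
D_\Psi(\qh_{k+1},\qh_k)\ge\frac{2\iota^2B}{27L}\ge mL.
\]
Hence \eqref{eq:extra} is nonpositive.

\emph{Step 4: the stability \eqref{eq:stab}.}
Fix a round and let $q=\qh_{k+2}$. By \eqref{eq:shift},
\[
s(\qh)-s(q)=-m\ip{\qh-q,(\Ph'-R)V}+m\sum_{(j,o)\text{ trusted}}q(j)\,(P^q-\Ph)(o|j)\,V(x^+(j,o)).
\]
On trusted edges, $\rho\le P\le2R$. By the AM--GM inequality, \eqref{eq:dphi}, and $m\le M$, the last term is at most $D_\Phi(q,\qh)+\ip{q,\phi}$, where
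\[
\phi\triangleq\frac m{L^2B}R(V^2).
\]
Consequently,
\[
g(\qh)-g(q)-D_\Phi(q,\qh)\le\ip{\qh-q,f}+\ip{\qh,\phi},\qquad f\triangleq\lh+b-\beta-m(\Ph'-R)V-\phi.
\]
By \eqref{eq:rel} and $V\le B$, each of $m(P'-R)V$, $m(\Ph'-R)V$, and $\phi$ lies between $0$ and $\frac mLRV\le MB$. Thus \eqref{eq:mean2} and Lemma~\ref{lem:size} give
\[
|f|\le|\xi|+|\xi'|+\beta+m+\frac{3m}LRV\le50\iota\nu.
\]
Lemma~\ref{lem:stab} therefore applies to $\eta f$. It bounds the $k$th term of \eqref{eq:stab} by $3\eta\ip{\qh,f^2/\nu}+\ip{\qh,\phi}$.

By \eqref{eq:v2} and $\nu\ge mB$, both $\ip{\qh,\phi}$ and $\ip{\qh,(m+\frac{3m}LRV)^2/\nu}$ are $\lesssim\frac mB(L+C)$. Also $\eta\beta^2/\nu\le\beta$. Hence \eqref{eq:stab} is at most a constant times
\[
\sum_k\Big(\eta\Big\langle u_k,\frac{\xi_k^2+\xi_k'^2}{\nu_k}\Big\rangle+\ip{u_k,\beta_k}+\frac mB(L+C_k)\Big)\lesssim\frac{LT}B+\iota^2\Lambda,
\]
by \eqref{eq:sum1} and \eqref{eq:sum2}. Adding the bounds of Steps 2--4 proves the lemma.
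\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We reduce from the $n$-armed Bernoulli bandit, whose minimax regret is $\Omega(\sqrt{nT})$ for $T\ge n\ge2$ \citep{auer}. Let $D$ be the largest integer with $2^{D+1}\le S-2$, so that $S/8\le2^D\le S/2$. The $S$ labels include a waiting state, a good absorbing state, a bad absorbing state, and a complete binary tree with $2^D$ leaves. Unused labels lead to the bad state.

The learner starts at the waiting state. There, the first action stays and the others move to the root. At an internal node, the first action moves left and the others move right. From a leaf, every action leads to the good or the bad state. The loss is fixed and known. It equals one in layers $\lfloor L/2\rfloor,\dots,L-1$ at all states except the good one, and equals zero elsewhere.

Each leaf in layers $D+1,\dots,\lfloor L/2\rfloor-1$ can be reached with certainty. There are at least $L/4$ such layers, and hence at least $XA/32$ pairs at these leaves. Choose $n=\max\{2,\lceil N/32\rceil\}$ of these pairs as arms, each with its own unknown probability of leading to the good state. All other pairs at leaves lead to the bad state. We use one class per arm, one class for layer $L-1$, and one class per target label for the remaining deterministic rows. This makes at most $n+S+1\le N$ classes.

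An episode pulls at most one arm and reveals only its outcome. Its loss is zero if the arm succeeds, and $\lceil L/2\rceil$ otherwise. Pulling no arm is never better than pulling one. The regret is therefore $\Omega(L\sqrt{nT})=\Omega(L\sqrt{NT})$.

For time-homogeneous MDPs, use the $n=2^DA\in[SA/8,SA]$ combinations of a leaf and an action as arms, with the same success probability in every layer. Pulling an arm later cannot lower the loss, so the same reduction gives $\Omega(L\sqrt{SAT})$.
\end{proof}

\end{document}
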